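# FROM TWO-GRID TO V-CYCLE CONVERGENCE: A SHARP ALGEBRAIC CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive definite systems, we determine how much two-grid convergence is needed to guarantee V-cycle convergence independent of the number of levels. We assume a standard condition on the smoothers and one inequality between consecutive levels, which expresses geometric coarsening. Let $\sigma(\nu)$ be a nonincreasing bound, valid at every level, on the two-grid convergence factor with $\nu$ pre- and postsmoothing steps. With Galerkin coarse grid matrices, the V-cycle with a single smoothing step converges uniformly if $\sum_k\sqrt{\sigma(2^k)/k}<\infty$. Among bounds for which $\nu\sigma(\nu)$ is nondecreasing, this condition cannot be weakened: when it fails, there is an admissible hierarchy on which no fixed number of smoothing steps gives uniform convergence. For arbitrary positive definite coarse grid matrices, the same condition gives uniform convergence with sufficiently many smoothing steps, provided that the two-grid bound also covers unequal numbers of pre- and postsmoothing steps. If, in addition, $\nu^\alpha\sigma(\nu)$ is nondecreasing for some $\alpha<1$, we find the worst case V-cycle convergence factor for large $\nu$, up to constants. No stable decomposition, strengthened Cauchy–Schwarz inequality, or elliptic regularity is assumed.

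**Key words.** multigrid, V-cycle, two-grid analysis, convergence factor, non-Galerkin coarse grid matrices

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction

Let $A_\ell$, $\ell=0,1,\ldots$, be symmetric positive definite (SPD) matrices of order $n_\ell$. For $\ell\ge1$, let $p_\ell$ be an $n_\ell\times n_{\ell-1}$ prolongation and $R_\ell$ a smoother. The two-grid method with $\nu$ presmoothing and $\mu$ postsmoothing steps has the iteration matrix

$$T_{\rm TG}^{(\ell)}(\mu,\nu)=(I-R_\ell^TA_\ell)^\mu\,(I-p_\ell A_{\ell-1}^{-1}p_\ell^TA_\ell)\,(I-R_\ell A_\ell)^\nu .$$

The symmetric V-cycle is defined by $T_{\rm V}^{(0)}(\nu)=0$ and

$$T_{\rm V}^{(\ell)}(\nu)=(I-R_\ell^TA_\ell)^\nu\Big(I-p_\ell\big(I-T_{\rm V}^{(\ell-1)}(\nu)\big)A_{\ell-1}^{-1}p_\ell^TA_\ell\Big)(I-R_\ell A_\ell)^\nu . \tag{1.1}$$

We write $\rho(\cdot)$ for the spectral radius and order symmetric matrices as quadratic forms. The hierarchy is *Galerkin* if $A_{\ell-1}=p_\ell^TA_\ell p_\ell$ for all $\ell$.

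Multigrid methods are commonly designed by studying two grids only. For the W-cycle, Notay [17] gave a purely algebraic justification: a uniform two-grid bound $\sigma<1/2$ yields the W-cycle bound $\sigma/(1-\sigma)$ for any SPD coarse grid matrices. For the Galerkin V-cycle, the same argument gives only $1-(1-\sigma)^\ell$; see [23] for refinements. A single two-grid factor is indeed not enough for the V-cycle [16]. We show that the relevant information is the way in which this factor decreases when smoothing steps are added.

Fix $\kappa\ge1$, $0<\theta<1$, $b\ge0$, and a positive nonincreasing function $\sigma$ on $\{0,1,2,\ldots\}$ with $\sigma(0)\ge1$. We assume that there are SPD matrices $N_\ell\ge A_\ell$, $\ell\ge0$, such that the following holds for all $\ell\ge1$.

- **(A1) Smoothing.** For all $u$,
$$\max\big(\|A_\ell u\|_{N_\ell^{-1}}^2,\ \|R_\ell A_\ell u\|_{N_\ell}^2\big)\le\kappa\big(\|u\|_{A_\ell}^2-\|(I-R_\ell A_\ell)u\|_{A_\ell}^2\big).$$
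- **(A2) Coarsening.** $\;N_{\ell-1}\le\theta\,p_\ell^TN_\ell\,p_\ell+b\,A_{\ell-1}$.
- **(A3) Two-grid convergence.** $\;\|T_{\rm TG}^{(\ell)}(\mu,\nu)\|_{A_\ell}\le\sqrt{\sigma(\mu)\sigma(\nu)}$ for all $\mu,\nu\ge0$.

None of these assumptions involves more than two consecutive levels. The first half of (A1) is the smoothing property of [18]. For a symmetric smoother with $R_\ell^{-1}\ge A_\ell$, (A1) holds with $N_\ell=R_\ell^{-1}$ and $\kappa=1$. It also covers Gauss–Seidel smoothing for sparse matrices. For finite elements, $N_\ell$ is a scaled mass matrix, and (A2) reflects the geometric decrease of the mesh size (see section 3). If $A_{\ell-1}\ge p_\ell^TA_\ell p_\ell$, and so in particular in the Galerkin case, (A3) reduces to

$$\rho\big(T_{\rm TG}^{(\ell)}(\nu,\nu)\big)\le\sigma(\nu),\qquad\nu\ge1. \tag{1.2}$$

Our results are expressed in terms of

$$\Omega(\nu)=\Bigg(\sum_{k=1}^\infty\sqrt{\frac{\sigma(2^k\nu)}{k}}\Bigg)^2 .$$

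**THEOREM 1.1.** *Assume (A1)–(A3) and $\Omega(1)<\infty$. The following holds with constants that depend only on $\kappa,\theta,b,\sigma$.*

*(i) There is $c>0$ such that, for all $\ell$ and all $\nu\ge1$, the eigenvalues of $T_{\rm V}^{(\ell)}(\nu)$ are at most $1-c$. If $A_{\ell-1}\ge p_\ell^TA_\ell p_\ell$ at every level, then $\rho(T_{\rm V}^{(\ell)}(\nu))\le1-c$.*

*(ii) For arbitrary SPD coarse grid matrices, $\sup_\ell\rho(T_{\rm V}^{(\ell)}(\nu))\to0$ as $\nu\to\infty$.*

*(iii) If $\nu^\alpha\sigma(\nu)$ is nondecreasing for some $0<\alpha<1$, there are $C,\nu_0$ such that $\sup_\ell\rho(T_{\rm V}^{(\ell)}(\nu))\le C\,\Omega(\nu)$ for $\nu\ge\nu_0$.*

**THEOREM 1.2.** *Let $\kappa,\theta,b,\sigma$ be given, with $\nu\sigma(\nu)$ nondecreasing.*

*(i) If $\Omega(1)=\infty$, there is a Galerkin hierarchy satisfying (A1)–(A3) such that $\lim_{\ell\to\infty}\rho(T_{\rm V}^{(\ell)}(\nu))=1$ for every $\nu\ge1$.*

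*(ii) If $\Omega(1)<\infty$, there is for each $\nu\ge1$ a Galerkin hierarchy satisfying (A1)–(A3) such that $\liminf_{\ell\to\infty}\rho(T_{\rm V}^{(\ell)}(\nu))\ge c\,\Omega(\nu)$. Here $c>0$ depends only on $\theta$ and $\sigma$.*

Thus, for Galerkin hierarchies satisfying (A1) and (A2), a two-grid bound of order

$$\frac{1}{\log\nu\,(\log\log\nu)^{\gamma}}$$

guarantees uniform V-cycle convergence if and only if $\gamma>2$. A bound of order $\nu^{-\alpha}$, $0<\alpha<1$, passes to the V-cycle unchanged in order. A bound of order $(\log\nu)^{-\beta}$, $\beta>1$, becomes $(\log\nu)^{1-\beta}$, and this loss is unavoidable.

The classical V-cycle bounds with constants defined on two levels are those of Braess and Hackbusch [3] and McCormick [13]. They are compared in [15], related to two-grid convergence in [16], and extended to nonsymmetric problems in [14]. For symmetric smoothers, their hypotheses force the two-grid factor to be $O(1/\nu)$, which corresponds to full elliptic regularity. Under a fractional hypothesis, corresponding to the order $\nu^{-\alpha}$, Bramble and Pasciak [4] obtained the bound $1-c\,\ell^{-(1-\alpha)/\alpha}$; see also [9]. Uniform bounds without full regularity came later from subspace correction theory [5, 22], whose assumptions concern the whole hierarchy.

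Outside the Galerkin setting, [6] gives uniform results for the W-cycle and the variable V-cycle, and [10] treats the V-cycle under full regularity. The V-cycle may diverge when the W-cycle converges uniformly [21]. The closest predecessor of Theorem 1.1(ii), (iii) is Brenner's theory [7, 8], which gives the order $\nu^{-\alpha}$ for conforming and nonconforming finite elements. We return to it in section 3. To our knowledge, Theorem 1.1(i) is new already for $\sigma(\nu)=O(\nu^{-\alpha})$, $\alpha<1$, and the threshold has not been identified before.

Section 2 contains the estimates on two consecutive levels. Theorem 1.1 is proved and applied in section 3. In section 4, we prove Theorem 1.2 and show that neither the condition $\theta<1$ nor the cases $\mu\ne\nu$ of (A3) can be dropped.

## 2. Inequalities on two consecutive levels

We change variables by $u\mapsto A_\ell^{1/2}u$ on each level, so that the energy norm becomes the Euclidean norm $|\cdot|$. We keep the names $p_\ell$, $T_{\rm TG}$, $T_{\rm V}$ for the transformed matrices, and set

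$$S_\ell=I-A_\ell^{1/2}R_\ell A_\ell^{1/2},\qquad F_\ell=A_\ell^{1/2}N_\ell^{-1}A_\ell^{1/2},\qquad X_\ell=I-p_\ell p_\ell^T .$$

The eigenvalues of $F_\ell$ lie in $(0,1]$, and the small ones correspond to smooth vectors. In this section we omit the index $\ell$ and write $F_C$ for $F_{\ell-1}$. With $|u|_F^2=u^TFu$, the assumptions read

$$\max\big(|u|_F^2,\ |u-Su|_{F^{-1}}^2\big)\le\kappa\big(|u|^2-|Su|^2\big), \tag{2.1}$$

$$F_C^{-1}\le\theta\,p^TF^{-1}p+bI, \tag{2.2}$$

$$\|(S^T)^\mu XS^\nu\|\le\sqrt{\sigma(\mu)\sigma(\nu)}. \tag{2.3}$$

The condition $A_{\ell-1}\ge p_\ell^TA_\ell p_\ell$ becomes $0\le X\le I$. In that case the left-hand side of (2.3) is at most $\|X^{1/2}S^\mu\|\,\|X^{1/2}S^\nu\|$, which justifies (1.2).

We begin with three properties of the smoother. Note that $S$ need not be symmetric or commute with $F$.

**LEMMA 2.1.** *Assume (2.1). Let $\nu\ge1$, $z=S^\nu u$, and $\Delta=|u|^2-|z|^2$. Then*

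$$|u-z|^2\le\kappa\nu\,|u|_F^2,\qquad\qquad |z|_F^2\le\frac{9\kappa^3}{\nu}\,\Delta. \tag{2.4}$$

*Moreover, for any function $\varphi:(0,1]\to[0,M]$,*

$$u^T\varphi(F)u-z^T\varphi(F)z\le2\kappa M\Delta. \tag{2.5}$$

*Proof.* Let $u_j=S^ju$, $d_j=u_j-u_{j+1}$, and $D_j=|u_j|^2-|u_{j+1}|^2$. All sums run over $0\le j<\nu$, so that $\sum D_j=\Delta$. By (2.1), both $|u_j|_F^2$ and $|d_j|_{F^{-1}}^2$ are at most $\kappa D_j$. The first inequality in (2.4) follows by summing

$$|u_{j+1}-u|^2-|u_j-u|^2=-D_j+2d_j^Tu\le-D_j+2\sqrt{\kappa D_j}\,|u|_F\le\kappa|u|_F^2 .$$

For the second, let $Y=\sum(j+1)^2|d_j|_F^2$. Since $d_{j+1}=Sd_j$, (2.1) and summation by parts give

$$Y\le\kappa\sum(j+1)^2\big(|d_j|^2-|d_{j+1}|^2\big)\le2\kappa\sum(j+1)|d_j|^2\le2\kappa\sum(j+1)|d_j|_F|d_j|_{F^{-1}}\le2\kappa\sqrt{Y\kappa\Delta}.$$

Hence $Y\le4\kappa^3\Delta$. From $\nu z=\sum u_j-\sum(j+1)d_j$, we obtain

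$$\nu|z|_F\le\sqrt{\nu}\,\big(\sqrt{\kappa\Delta}+\sqrt Y\big)\le3\sqrt{\nu\kappa^3\Delta}.$$

Finally, (2.5) follows by summing

$$u_j^T\varphi(F)u_j-u_{j+1}^T\varphi(F)u_{j+1}\le2d_j^T\varphi(F)u_j\le2M|d_j|_{F^{-1}}|u_j|_F\le2\kappa MD_j .\qquad\square$$

We next convert the two-grid bounds into a bound on $X$ by a function of $F$. Put $\eta_j=\sqrt{\sigma(2^j)}$ for $j\ge0$ and $\eta_j=\sqrt{\sigma(0)}$ for $j<0$. For $i\ge0$ and $m\ge1$, define

$$\omega_i=\sum_{k\ge0}2^{-k/2}\eta_{i-k},\qquad \Lambda_m=\sum_{i=0}^{m-1}2^{(i-m)/2}\omega_i+\sum_{r\ge0}2^{r/2}\omega_{m+2^r-1},\qquad\varepsilon_m=\kappa\Lambda_m^2 . \tag{2.6}$$

Let $J_i=(2^{-i-1},2^{-i}]$.

**LEMMA 2.2.** *Assume (2.1), (2.3), and $\Omega(1)<\infty$. Then $\varepsilon_m$ is finite and tends to $0$ as $m\to\infty$. For each $m\ge1$, there are numbers $a_i\ge0$, $i\ge m$, depending only on $\kappa,\sigma,m$, such that $\sum_{i\ge m}a_i\le\varepsilon_m$ and*

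$$-\psi(F)\le X\le\psi(F),\qquad\text{where}\quad\psi(x)=2^{m+1}\varepsilon_m\,x+\sum_{i\ge m}a_i\mathbf 1_{J_i}(x). \tag{2.7}$$

*Proof.* The sequence $\omega_i$ is nonincreasing, and

$$\sum_{i\ge1}\frac{\omega_i}{\sqrt i}\le\sum_{k\ge0}2^{-k/2}\Big(k\sqrt{\sigma(0)}+\sqrt{\Omega(1)}\Big)<\infty .$$

Hence $\omega_i\to0$ and, by Cauchy condensation, $\sum_r2^{r/2}\omega_{2^r}<\infty$. The claims on $\varepsilon_m$ follow by dominated convergence.

Let $v$ be a combination of eigenvectors of $F$ with eigenvalues at most $2^{-i}$. We have

$$v=(I-S)v+\sum_{j=0}^{i-1}S^{2^j}(I-S^{2^j})v+S^{2^i}v,$$

and $|(I-S^n)v|\le\sqrt{\kappa n2^{-i}}\,|v|$ by (2.4). Thus $v$ is a finite sum $\sum_nS^nv_n$ with

$$\sum_n\sqrt{\sigma(n)}\,|v_n|\le\sqrt\kappa\Big(2^{-i/2}\sqrt{\sigma(0)}+\sum_{j=0}^i2^{(j-i)/2}\eta_j\Big)|v|\le\sqrt\kappa\,\omega_i|v|. \tag{2.8}$$

Partition the nonnegative integers into groups $G$ with weights $\lambda_G$, as follows:

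- the singletons $\{i\}$, $i<m$, with weight $2^{(i-m)/2}$;
- the blocks $\{m+2^r-1,\ldots,m+2^{r+1}-2\}$, $r\ge0$, with weight $2^{r/2}$.

Writing $\omega_G=\omega_{\min G}$, we have $\Lambda_m=\sum_G\lambda_G\omega_G$. Let $u_G$ be the component of $u$ associated with the eigenvalues of $F$ in $\bigcup_{i\in G}J_i$. Expand each $u_G$ as in (2.8), and apply (2.3) to every pair of terms. This gives

$$|u^TXu|\le\kappa\Big(\sum_G\omega_G|u_G|\Big)^2\le\sum_G\frac{\kappa\Lambda_m\omega_G}{\lambda_G}\,|u_G|^2 .$$

For a singleton $\{i\}$ with $i<m$, the coefficient is at most $\kappa\Lambda_m^2/\lambda_G^2=2^{m-i}\varepsilon_m$, and hence at most $2^{m+1}\varepsilon_mx$ for $x\in J_i$. For $i$ in a block $G$, let $a_i$ be the coefficient of $|u_G|^2$. A block has $\lambda_G^2$ elements, so $\sum a_i\le\kappa\Lambda_m\sum_G\lambda_G\omega_G=\varepsilon_m$. $\square$

The coarsening assumption enters through the functions $g_t(x)=x/(x+t)$, $t>0$. The quadratic form of $g_t(F)$ measures roughly the energy carried by eigenvalues larger than $t$. The next lemma shows that, up to controlled errors, restriction moves energy towards larger eigenvalues. Its proof uses the variational idea behind the parallel sum of matrices [1].

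**LEMMA 2.3.** *Assume (2.2). Let $t>0$ and $X\le\psi(F)$, where $0\le2\psi(x)\le1+x/t$ on $(0,1]$. Then*

$$p\,g_t(F_C)\,p^T\ge g_{\theta t}(F)-2\psi(F)-\frac b\theta F .$$

*Proof.* Let $s=\theta t$. By (2.2),

$$g_t(F_C)=(I+tF_C^{-1})^{-1}\ge(1+bt)^{-1}(I+s\,p^TF^{-1}p)^{-1}.$$

Given $z$, put $v=(I+s\,p^TF^{-1}p)^{-1}p^Tz$ and $y=sF^{-1}pv$. Then $v=p^T(z-y)$, and

$$(1+bt)\,z^Tp\,g_t(F_C)p^Tz\ge z^Tpv=|v|^2+\frac{|y|_F^2}{s}\ge(z-y)^T\big(I-\psi(F)\big)(z-y)+\frac{|y|_F^2}{s}.$$

Expand the last expression in an orthonormal eigenbasis of $F$. Consider an eigenvector with eigenvalue $x$. Let $\zeta$ and $\xi$ be the corresponding coordinates of $z$ and $z-y$, and let $g=g_s(x)\le1$. We have

$$\xi^2+\frac xs(\zeta-\xi)^2=g\zeta^2+\Big(1+\frac xs\Big)(\xi-g\zeta)^2,\qquad\xi^2\le2\zeta^2+2(\xi-g\zeta)^2 .$$

Since $2\psi(x)\le1+x/s$, this eigenvector contributes at least $(g-2\psi(x))\zeta^2$. To conclude, use $g\le x/s$ to get

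$$\frac{g-2\psi(x)}{1+bt}\ge g-2\psi(x)-btg\ge g-2\psi(x)-\frac b\theta x .\qquad\square$$

A suitable combination of the $g_t$ gains enough under restriction to pay for the whole defect $\psi(F)$.

**LEMMA 2.4.** *Assume (A1)–(A3) and $\Omega(1)<\infty$. Let $q=9/(1-\theta)$, let $m\ge1$ satisfy $2q\varepsilon_m\le1$, and take $a_i$ and $\psi$ from Lemma 2.2. The function $\varphi=q\sum_{i\ge m}a_i\,g_{2^{-i}}$ satisfies $0\le\varphi\le q\varepsilon_m$ and*

$$p\,\varphi(F_C)\,p^T\ge\varphi(F)+\psi(F)-2^m\varepsilon_m\Big(4+\frac{qb}\theta\Big)F . \tag{2.9}$$

*Proof.* The bounds on $\varphi$ are clear. As $\varepsilon_m\le1/4$, we have $2\psi(x)\le1+2^mx$. Hence Lemma 2.3 applies with $t=2^{-i}$ for all $i\ge m$. Further,

$$g_{\theta t}(x)-g_t(x)\ge\frac{(1-\theta)\,tx}{(x+t)^2}.$$

The right-hand side is nonnegative, and it is at least $2/q$ when $t/2<x\le t$. Multiplying by $qa_i$ and summing over $i$, we find

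$$p\,\varphi(F_C)\,p^T\ge\varphi(F)+2\big(\psi(F)-2^{m+1}\varepsilon_mF\big)-q\varepsilon_m\Big(2\psi(F)+\frac b\theta F\Big).$$

Since $2q\varepsilon_m\le1$, (2.9) follows. $\square$

## 3. The V-cycle

In the transformed variables, (1.1) reads

$$T_{\rm V}^{(\ell)}=(S_\ell^T)^\nu\big(X_\ell+p_\ell T_{\rm V}^{(\ell-1)}p_\ell^T\big)S_\ell^\nu ,$$

so $T_{\rm V}^{(\ell)}$ is symmetric. We follow a vector $u=u^{(\ell)}$ down the hierarchy. For $k=\ell,\ldots,1$, let

$$z^{(k)}=S_k^\nu u^{(k)},\qquad u^{(k-1)}=p_k^Tz^{(k)},$$

$$\Delta_k=|u^{(k)}|^2-|z^{(k)}|^2\ge0,\qquad\chi_k=|z^{(k)}|^2-|u^{(k-1)}|^2={z^{(k)}}^TX_kz^{(k)} .$$

Unrolling the recursion gives

$$u^TT_{\rm V}^{(\ell)}u=\sum_{k=1}^\ell\chi_k,\qquad\qquad u^T\big(I-T_{\rm V}^{(\ell)}\big)u=|u^{(0)}|^2+\sum_{k=1}^\ell\Delta_k . \tag{3.1}$$

Under full regularity, each $\chi_k$ can be bounded by a multiple of $\Delta_k$. Here we bound it by such a multiple plus a telescoping term.

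**THEOREM 3.1.** *Assume (A1)–(A3) and $\Omega(1)<\infty$. Let $q=9/(1-\theta)$, and let $m\ge1$ satisfy $2q\varepsilon_m\le1$. For $\nu\ge1$, put*

$$\delta=K\varepsilon_m\max\Big(1,\frac{2^m}{\nu}\Big),\qquad K=2\kappa q+9\kappa^3\Big(4+\frac{qb}{\theta}\Big).$$

*Then, for every $\ell$,*

$$\lambda_{\max}\big(T_{\rm V}^{(\ell)}(\nu)\big)\le\frac{\delta}{1+\delta},\qquad\text{and, if }\delta<1,\qquad\rho\big(T_{\rm V}^{(\ell)}(\nu)\big)\le\frac{\delta}{1-\delta}.$$

*Proof.* The function $\varphi$ of Lemma 2.4 is the same at all levels. Let $\Phi_k={u^{(k)}}^T\varphi(F_k)u^{(k)}$. Applying (2.9) and (2.7) to $z=z^{(k)}$, and then Lemma 2.1, we obtain

$$\Phi_{k-1}\ge z^T\varphi(F_k)z+|\chi_k|-2^m\varepsilon_m\Big(4+\frac{qb}\theta\Big)|z|_{F_k}^2\ge\Phi_k+|\chi_k|-\delta\Delta_k .$$

Now $\Phi_\ell\ge0$ and $\Phi_0\le q\varepsilon_m|u^{(0)}|^2\le\delta|u^{(0)}|^2$. Summing over $k$ therefore gives

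$$\sum_{k=1}^\ell|\chi_k|\le\delta\Big(|u^{(0)}|^2+\sum_{k=1}^\ell\Delta_k\Big).$$

By (3.1), every eigenvalue $\lambda$ of $T_{\rm V}^{(\ell)}$ satisfies $|\lambda|\le\delta(1-\lambda)$. Both claims follow. $\square$

*Proof of Theorem 1.1.* By Lemma 2.2, $2q\varepsilon_m\le1$ for all large $m$. Fixing one such $m$ gives the eigenvalue bound in (i), with $c=1/(1+2^mK\varepsilon_m)$. If $X_k\ge0$ for all $k$, then $T_{\rm V}^{(\ell)}\ge0$ by (3.1), which completes (i).

For large $\nu$, choose instead $m$ with $2^m\le\nu<2^{m+1}$. Then $\delta=K\varepsilon_m\to0$, which proves (ii).

For (iii), it suffices to show that $\Lambda_m\lesssim\sqrt{\Omega(\nu)}$ for this $m$, where $\lesssim$ hides constants that depend only on $\sigma$. The monotonicity of $\nu^\alpha\sigma(\nu)$ gives $\eta_{i-k}\lesssim2^{\alpha k/2}\eta_i$ for all $i,k\ge0$. Since $\alpha<1$, it follows that $\omega_i\lesssim\eta_i$, and that the first sum in $\Lambda_m$ is $\lesssim\eta_m$. Hence

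$$\Lambda_m\lesssim\sum_{r\ge0}2^{r/2}\eta_{m+2^r-1}\le2\sum_{k\ge1}\frac{\eta_{m+k-1}}{\sqrt k}\le4\sqrt{\Omega(\nu)} .$$

The middle step groups the terms with $2^{r-1}<k\le2^r$. The last step uses $2^k\nu<4\cdot2^{m+k-1}$. $\square$

**Comparison with the Bramble–Pasciak analysis.** In the Galerkin case, the regularity and approximation assumption of [4] reads

$$u^TX_\ell u\le C\,|u|_{F_\ell}^{2\alpha}\,|u|^{2-2\alpha}. \tag{3.2}$$

By (2.4), it implies (A3) with $\sigma(\nu)=C'\max(1,\nu)^{-\alpha}$. Under (A1) and (A2), the factor $\ell^{(1-\alpha)/\alpha}$ of [4] can therefore be removed without the multilevel hypotheses used in [5].

For Galerkin hierarchies, (3.1) also gives $\rho(T_{\rm V}^{(\ell)}(\nu))\ge\rho(T_{\rm TG}^{(\ell)}(\nu,\nu))$. Consequently, for each Galerkin hierarchy satisfying (A1) and (A2), and each $0<\alpha<1$, the V-cycle factor is $O(\nu^{-\alpha})$ uniformly in $\ell$ if and only if the two-grid factor is. Our constants are large, and [13] is preferable for numerical predictions when it applies.

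**Comparison with Brenner's analysis.** The additive theory of [7, 8] uses finite element estimates for the transfer operators in fractional discrete Sobolev norms. From these it derives a strengthened Cauchy–Schwarz inequality, and then convergence for sufficiently many smoothing steps. Some of its hypotheses have a shape similar to (A2). Here, all that is needed beyond the two-grid bound is (A1) and (A2), and these are elementary in the usual finite element setting.

To see this, let $V_\ell\subset L^2$ be finite element spaces, not necessarily nested or conforming. Let $N_\ell$ be $\gamma_\ell$ times the mass matrix, where $N_\ell\ge A_\ell$ and $\gamma_{\ell-1}\le\theta_0\gamma_\ell$ for some $\theta_0<1$. Suppose that the prolongation satisfies the usual estimate $\gamma_{\ell-1}\|v-p_\ell v\|_{L^2}^2\le b_0\|v\|_{A_{\ell-1}}^2$. For any $\epsilon>0$,

$$\gamma_{\ell-1}\|v\|_{L^2}^2\le(1+\epsilon)\,\theta_0\gamma_\ell\|p_\ell v\|_{L^2}^2+(1+1/\epsilon)\,b_0\|v\|_{A_{\ell-1}}^2 ,$$

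which is (A2) when $\epsilon$ is small.

For Gauss–Seidel smoothing, let $D={\rm diag}(A_\ell)$ and $d=R_\ell A_\ell u$. One step decreases $\|u\|_{A_\ell}^2$ by exactly $\|d\|_D^2$. If $A_\ell$ has at most $r$ nonzero entries per row, then $\|A_\ell u\|_{D^{-1}}=\|R_\ell^{-1}d\|_{D^{-1}}\le r\|d\|_D$. Hence (A1) holds, for any ordering, when $N_\ell$ is uniformly equivalent to $D$.

As for (A3), it follows from (A1) and the approximation property (cf. [11])

$$-CF_\ell^\alpha\le X_\ell\le CF_\ell^\alpha,\qquad0<\alpha\le1, \tag{3.3}$$

because $\|F_\ell^{\alpha/2}S_\ell^\nu\|^2\le\min(1,9\kappa^3/\nu)^\alpha$ by (2.4) and Hölder's inequality. It also follows from a bound without postsmoothing: if $\|X_\ell S_\ell^\nu\|\le\sigma(\nu)$ for all $\nu\ge0$, the left-hand side of (2.3) is at most $\min(\sigma(\mu),\sigma(\nu))$.

**An example with nonnested meshes.** Let $a(\cdot,\cdot)$ be a symmetric, uniformly elliptic second order form on $H_0^1$ of a Lipschitz polytope. Let $V_\ell$ be the linear finite element spaces on unrelated quasi-uniform meshes of size $h=h_\ell\simeq2^{-\ell}$. We take the stiffness matrices as $A_\ell$, use Gauss–Seidel smoothing, and prolongate with the Scott–Zhang projection $I_\ell$ onto $V_\ell$ [19]. This projection satisfies $\|v-I_\ell v\|_s\lesssim h^{1-s}\|v\|_1$ for $0\le s\le1$. Here $\|\cdot\|_s$ is the interpolation norm between $L^2$ and $H_0^1$, and $\lesssim$ hides constants independent of $\ell$. Thus (A1) and (A2) hold with $\gamma_\ell=4^\ell\gamma_0$ and $\gamma_0$ large enough.

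Assume that, for some $0<\alpha<1$, the Ritz projections $G_\ell$ satisfy

$$\|v-G_\ell v\|_{1-\alpha}\lesssim h^\alpha\|v-G_\ell v\|_1 ,$$

as follows by duality from $H^{1+\alpha}$ regularity. Let $L_\ell$ be the operator on $V_\ell$ that represents $a$ in the $L^2$ inner product. By [2], $\|L_\ell^{s/2}v\|_0\lesssim\|v\|_s$ for $v\in V_\ell$ and $0\le s\le1$. For $u\in V_\ell$, put $E=h^\alpha\|L_\ell^{(1+\alpha)/2}u\|_0$. Then

$$|a(u,z)|=|a(u,G_\ell z)|\lesssim E\,\big(h^{-\alpha}\|z\|_{1-\alpha}+\|z\|_1\big),\qquad z\in H_0^1. \tag{3.4}$$

The coarse grid solution $y\in V_{\ell-1}$ is defined by $a(y,v)=a(u,I_\ell v)$ for all $v\in V_{\ell-1}$. For $e=u-G_{\ell-1}u$ and $v=y-G_{\ell-1}u$, we have $a(e,e)=a(u,e)$ and $a(v,v)=a(u,I_\ell v-v)$. By (3.4), $\|u-y\|_1\le\|e\|_1+\|v\|_1\lesssim E$. The quadratic form of $X_\ell$ is

$$a(u,u)-a(y,y)=a(u-y,u-y)+2a\big(u,(I-I_\ell)(y-u)\big),$$

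and its modulus is $\lesssim E^2$, again by (3.4). This is (3.3). By Theorem 1.1(iii), the V-cycle factor is at most $C\nu^{-\alpha}$ for $\nu\ge\nu_0$, with $C$ and $\nu_0$ independent of the number of levels.

## 4. Sharpness

The examples of this section are algebraic. In all of them, $A_\ell$ is the identity of order $\ell+1$, and the unit vectors are $e_0,\ldots,e_\ell$. The matrices $R_\ell=N_\ell^{-1}=F_\ell\le I$ are diagonal, so that (A1) holds with $\kappa=1$.

The main construction uses the orthogonal Hessenberg matrices and the Szegő recursion from the theory of orthogonal polynomials on the unit circle. The role played by $\sum w_k$ is analogous to that in Baxter's theorem; see [20].

**LEMMA 4.1.** *Let $0<\tau\le\theta/2$, and let $w_1,w_2,\ldots\ge0$ satisfy $\sum_{k\ge1}w_k^2\le1$. There is a Galerkin hierarchy satisfying (A1) and (A2), with $\kappa=1$ and $b=0$, such that*

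$$\rho\big(T_{\rm TG}^{(\ell)}(\mu,\mu)\big)\le\sum_{k\ge1}w_k^2(1-\tau^k)^{2\mu}\qquad(\ell,\mu\ge1) \tag{4.1}$$

*and, for all $\nu,j\ge1$ with $2\nu\tau^j\le1$,*

$$\liminf_{\ell\to\infty}\rho\big(T_{\rm V}^{(\ell)}(\nu)\big)\ge(1-2\nu\tau^j)^2\tanh^2\Big(\frac1{\sqrt2}\sum_{k\ge j}w_k\Big). \tag{4.2}$$

*Proof.* Let $w_0=1$, $w^{(k)}=\sum_{i\le k}w_ie_i$, and $s_k=|w^{(k)}|\in[1,\sqrt2]$. Define

$$f_k=\frac{s_{k-1}}{s_k}\,e_k-\frac{w_k}{s_{k-1}s_k}\,w^{(k-1)},\qquad k\ge1 .$$

For each $k$, the vectors $f_1,\ldots,f_k,w^{(k)}/s_k$ form an orthonormal basis of ${\rm span}(e_0,\ldots,e_k)$. Take

$$F_\ell={\rm diag}(1,\tau,\ldots,\tau^\ell),\qquad p_\ell\,e_{k-1}=f_k\quad(1\le k\le\ell).$$

Then $p_\ell^Tp_\ell=I$, so the hierarchy is Galerkin. Also $X_\ell=w^{(\ell)}{w^{(\ell)}}^T/s_\ell^2$ and $S_\ell e_0=0$, which gives (4.1).

*Verification of (A2).* Let $v$ be in the range of $p_\ell$, that is, orthogonal to $w^{(\ell)}$. For $1\le i\le\ell$,

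$$\sum_{k\ge i}(f_k^Tv)^2=\sum_{k\ge i}v_k^2+\frac{1}{s_{i-1}^2}\Big(\sum_{k<i}w_kv_k\Big)^2\le2\sum_{k\ge i}v_k^2 ,$$

because $\sum_{k<i}w_kv_k=-\sum_{k\ge i}w_kv_k$. The weights $\tau^{1-k}$ increase with $k$, so a nonnegative combination of these inequalities gives

$$\sum_{k=1}^\ell\tau^{1-k}(f_k^Tv)^2\le2\tau\sum_{k=1}^\ell\tau^{-k}v_k^2\le\theta\,v^TF_\ell^{-1}v .$$

This is (2.2) with $b=0$.

*A vector reproduced by smoothing and restriction.* Let $\beta_k=(1-\tau^k)^\nu$, $u_0=1$, $z_0=y_0=0$, and, for $k\ge1$,

$$z_k=\frac{s_ku_{k-1}+w_ky_{k-1}}{s_{k-1}},\qquad y_k=\frac{w_ku_{k-1}+s_ky_{k-1}}{s_{k-1}},\qquad u_k=\frac{z_k}{\beta_k}.$$

Since $s_{k-1}y_{k-1}+w_kz_k=s_ky_k$, we have $\sum_{i\le k}w_iz_i=s_ky_k$. Put $u^{(\ell)}=(u_0,\ldots,u_\ell)^T$. Then $z^{(\ell)}=S_\ell^\nu u^{(\ell)}=(z_0,\ldots,z_\ell)^T$, and

$$f_k^Tz^{(\ell)}=\frac{s_{k-1}z_k-w_ky_{k-1}}{s_k}=u_{k-1}.$$

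Hence $p_\ell^Tz^{(\ell)}=u^{(\ell-1)}$ and $\chi_\ell=y_\ell^2$ at every level. With $r_k=y_k/u_k$, (3.1) gives

$$\rho\big(T_{\rm V}^{(\ell)}(\nu)\big)\ge\frac{\sum_{k\le\ell}r_k^2u_k^2}{\sum_{k\le\ell}u_k^2}.$$

As $u_k\ge1$ for all $k$, the left-hand side of (4.2) is at least $\liminf r_k^2$.

*Estimate of $r_k$.* Define $\vartheta_k\ge0$ by $\tanh\vartheta_k=w_k/s_k$, so that $\vartheta_k\ge w_k/\sqrt2$. The recursion gives

$$r_k=\beta_kH_k(r_{k-1}),\qquad H_k(r)=\frac{r+\tanh\vartheta_k}{1+r\tanh\vartheta_k}.$$

The function $H_k$ maps $[0,1]$ into itself and is increasing and concave. Hence $H_k(\beta r)\ge\beta H_k(r)$ for $0\le\beta\le1$. Also $H_k(\tanh x)=\tanh(x+\vartheta_k)$. Starting from $r_{j-1}\ge0$, induction yields

$$r_k\ge\Big(\prod_{i=j}^k\beta_i\Big)\tanh\Big(\sum_{i=j}^k\vartheta_i\Big),\qquad k\ge j.$$

The product is at least $1-\nu\sum_{i\ge j}\tau^i\ge1-2\nu\tau^j$, and (4.2) follows. $\square$

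It remains to make $\sum w_k$ large under constraints on the tails of $\sum w_k^2$. The same extremal problem underlies the theorems of Bernstein and Stechkin on absolutely convergent Fourier series [12], which explains the form of $\Omega$.

*Proof of Theorem 1.2.* We may assume that $\sigma(\nu)\to0$. Indeed, if the limit $\sigma_\infty$ is positive, then $\Omega(1)=\infty$. For $\nu\ge1$ we then replace $\sigma(\nu)$ by the smaller function $\sigma_\infty/(1+\ln\nu)$, which satisfies the hypotheses of (i).

Fix an integer $h$ such that $\tau=2^{2-h}\le\theta/2$. Given $\nu$, let $j$ be the least integer with $\tau^{-j}\ge4\nu$, and set

$$\xi_n=\Big(\frac{\sigma(\tau^{1-j-n})}{2\sigma(0)}\Big)^{1/2},\qquad\sum_{k\ge1}w_ke_k=\sum_{n\ge1}(\xi_n-\xi_{n+1})\,\frac{e_j+\cdots+e_{j+n-1}}{\sqrt n}.$$

The right-hand side is a nonnegative combination of unit vectors. By the triangle inequality,

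$$\sum_{i\ge k}w_i^2\le\frac{\sigma(\tau^{-k})}{2\sigma(0)}\le\frac12\min\big(1,\sigma(\tau^{-k})\big),\qquad k\ge1. \tag{4.3}$$

Consider the hierarchy of Lemma 4.1 for this sequence. In (4.1), the terms with $\tau^{-k}\ge\mu$ add up to at most $\sigma(\mu)/2$. For the other terms, $x_k=\mu\tau^k>1$. By (4.3) and the monotonicity of $\nu\sigma(\nu)$, we have $w_k^2\le x_k\sigma(\mu)/2$. These terms also add up to at most $\sigma(\mu)/2$, because

$$\sum_{x_k>1}x_ke^{-2x_k}\le\sum_{x_k>1}\frac1{2x_k}\le\frac{1}{2(1-\tau)}\le1 .$$

Thus (1.2), and hence (A3), holds.

Next, since $\xi_n\to0$,

$$\sum_{k\ge j}w_k=\sum_{n\ge1}(\xi_n-\xi_{n+1})\sqrt n=\sum_{n\ge1}\xi_n\big(\sqrt n-\sqrt{n-1}\big)\ge\frac12\sum_{n\ge1}\frac{\xi_n}{\sqrt n}.$$

By the choice of $j$, $\tau^{1-j-n}\le2^{hn}\nu$. For each of the $h$ integers $k$ with $h(n-1)<k\le hn$, we have $n\le k$ and $\sigma(2^{hn}\nu)\ge2^{-h}\sigma(2^k\nu)$. Therefore

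$$\sum_{k\ge j}w_k\ge c_1\sqrt{\Omega(\nu)},$$

where $c_1>0$ depends only on $h$ and $\sigma(0)$.

If $\Omega(1)<\infty$, then (4.2) gives the lower bound $\frac14\tanh^2\big(c_1\sqrt{\Omega(\nu)/2}\big)$. As $\Omega(\nu)\le\Omega(1)$, this is at least $c\,\Omega(\nu)$, which proves (ii).

If $\Omega(1)=\infty$, take the hierarchy constructed for $\nu=1$. Every tail of $\sum w_k$ is then infinite. For any fixed $\nu$, letting $j\to\infty$ in (4.2) shows that the lower limit is at least $1$. Since $0\le T_{\rm V}^{(\ell)}\le I$ by (3.1), (i) follows. $\square$

We finally show that (A2) and (A3) cannot be relaxed in the two most obvious ways. If $\theta=1$ is allowed, the deterioration in the bound of [4] does occur.

**PROPOSITION 4.2.** *For each $0<\alpha<1$, there is a Galerkin hierarchy that satisfies (A1), the inequality in (A2) with $\theta=1$ and $b=0$, and (A3) with $\sigma(\nu)=\alpha^{-1}\max(1,\nu)^{-\alpha}$, and for which*

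$$\rho\big(T_{\rm V}^{(\ell)}(\nu)\big)\ge1-2\nu(\ell+1)^{-(1-\alpha)/\alpha}\qquad(\ell,\nu\ge1).$$

*Proof.* Let $t_\ell=(\ell+1)^{-1/\alpha}$, $c_\ell=\sqrt{t_\ell/t_{\ell-1}}$, and $F_\ell={\rm diag}(t_\ell,1,\ldots,1)$. Put

$$p_\ell e_0=c_\ell e_0+\sqrt{1-c_\ell^2}\;e_\ell,\qquad p_\ell e_k=e_k\quad(1\le k<\ell).$$

Then $p_\ell^Tp_\ell=I$ and $p_\ell^TF_\ell^{-1}p_\ell\ge F_{\ell-1}^{-1}$. By Bernoulli's inequality, $1-c_\ell^2\le t_\ell^\alpha/\alpha$. The two-grid factor $(1-c_\ell^2)(1-t_\ell)^{2\nu}$ is therefore at most $\nu^{-\alpha}/\alpha$.

Take $u=e_0$ in (3.1). Each $u^{(k)}$ is a multiple of $e_0$, with $|u^{(k)}|^2\le t_\ell/t_k$. Hence $\Delta_k\le2\nu t_\ell$, and $u^T(I-T_{\rm V}^{(\ell)})u\le(1+2\nu\ell)\,t_\ell$. $\square$

For general coarse grid matrices, the symmetric two-grid factors suffice for the W-cycle [17]. They do not suffice for the V-cycle, even when they decay exponentially.

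**PROPOSITION 4.3.** *For each $0<\theta<1$, there is a non-Galerkin hierarchy satisfying (A1) and (A2) such that, for every $\nu\ge1$,*

$$\sup_\ell\rho\big(T_{\rm TG}^{(\ell)}(\nu,\nu)\big)\le3(1-\theta)^\nu\qquad\text{and}\qquad\lim_{\ell\to\infty}\rho\big(T_{\rm V}^{(\ell)}(\nu)\big)=\infty .$$

*Proof.* Let $F_\ell={\rm diag}(\theta,\theta^2,\ldots,\theta^{\ell+1})$ and $w_i=1/(2i)$, so that $\sum w_i^2<1$. Define $p_\ell$ by

$$(p_\ell^Tz)_{i-1}=z_i+w_iz_0,\qquad1\le i\le\ell .$$

Since $(p_\ell v)_i=v_{i-1}$ for $i\ge1$, (A2) holds with $b=0$. Further,

$$|z^TX_\ell z|=\Big|z_0^2\Big(1-\sum_{i=1}^{\ell}w_i^2\Big)-2z_0\sum_{i=1}^{\ell}w_iz_i\Big|\le3|z_0|\,|z| ,$$

which gives the two-grid bound.

Take $u=(1,\ldots,1)^T$ in (3.1), and let $\beta=\prod_{i\ge1}(1-\theta^i)^\nu>0$. All matrices $S_k$ and $p_k^T$ are entrywise nonnegative. Each restriction shifts the entries by one position, and smoothing multiplies an entry by at least $\beta$ in total on its way to position $0$. Hence $z_0^{(k)}\ge\beta$ for $1\le k\le\ell$. Following the terms $w_iz_0^{(k+i)}$ in the same way gives

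$$u_0^{(k)}\ge\beta^2W_{\ell-k},\qquad W_n=\sum_{i=1}^nw_i .$$

Since $\Delta_k\ge\theta\,(u_0^{(k)})^2$ and $W_n\to\infty$, we conclude that

$$\lambda_{\max}\big(I-T_{\rm V}^{(\ell)}\big)\ge\frac{\theta\beta^4}{\ell+1}\sum_{n=0}^{\ell-1}W_n^2\to\infty .\qquad\square$$
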